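# A Short Proof that Pushdown Automata of Bounded Size Cannot Be Identified Using Test Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moore showed that a finite automaton can be identified from membership queries once a bound on its size is known. Bezem, Sloper and Langholm proved that this fails for pushdown automata, using the undecidability of language equivalence. We prove their theorem directly from the Halting Problem. The only construction is an automaton that checks the sequence of bits read by a Turing machine, while keeping one half of the tape on its stack. We also obtain a white box version, and observe that the theorem holds precisely when the alphabet has at least two letters.

## 1 Introduction

In *black box identification*, which goes back to Moore [15], a learner asks finitely many membership queries about a language and must then return a correct automaton or grammar. It cannot revise its answer, as in Gold's model [9], or ask for counterexamples, as in Angluin's [1]. In *white box identification* the learner is given the code of a decision procedure for the language.

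We use the notation of Bezem, Sloper and Langholm [5]. Languages are over a fixed finite alphabet $\Sigma$. An oracle algorithm is written $\alpha_?$, and $\alpha_L(k)$ is its output on input $k$ with an oracle for $L$. The words queried in this run form its *test set*. A pushdown automaton (PDA) is *restricted* if each transition replaces the top stack symbol by at most two symbols. Its *size* counts its states and stack symbols together. Consider three questions.

- **Q1** Can queries identify a deterministic finite automaton (DFA) for $L$, given only that $L$ is regular?
- **Q2** Can they do so, given a bound $k$ on the number of states?
- **Q3** Can they identify a PDA for $L$, given a bound $k$ on the size of some restricted PDA for $L$?

Moore answered Q2 positively and Q1 negatively. For Q1, run the learner on one language and then change that language at a word outside the test set. The learner gives the same output for both languages.

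The negative answer to Q3 is the main theorem of [5] (Theorem 5 there). Its proof is a brief reduction that relies on three facts: membership for PDAs is uniformly decidable, PDAs can be made restricted, and equivalence of PDAs is undecidable. The difficulty lies in the last fact, to which we know three routes.

The first goes through Post's correspondence problem [3]. The second, due to Hartmanis [10], writes a computation as a list of configurations, every other one reversed, and recognizes all malformed or incorrect lists. Both are presented in [11], and such lists are also used in more recent work [2, 4]. The third route is folklore: an automaton reads an alleged run of a two-counter machine and guesses which counter is treated incorrectly. This automaton is simple, but one first needs Minsky's simulation of Turing machines by two counters [14].

Our proof uses none of the three facts. It applies Moore's argument to the languages $\Sigma^*$ and $\Sigma^*\setminus\{w\}$, where $w$ is the sequence of bits read by a Turing machine. There is no intermediate problem or machine model, no encoding of configurations, and no conversion between automata and grammars. The automaton is restricted as constructed, and it works over two letters without recoding.

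The ingredients have precedents. The view of a tape as two stacks is classical, and guessing which of two stores to check is taken from the folklore argument. Sequences of states and scanned symbols were studied by Gajardo and Mazoyer [7]. Closest to our construction, Gajardo and Guillon [6, Lemma 3] check such sequences, for machines with limited head movement, by keeping one side of the tape on a stack. Apart from its size bound, the statement of our Lemma 2 parallels Hartmanis's result on invalid computations. Finally, Hoyrup and Rojas [13] use the same form of Moore's argument to show that a program for a sequence cannot be computed from an oracle and a bound on program size.

Sections 2 and 3 contain the whole proof. Section 4 strengthens the result to white boxes. Section 5 shows that the condition $|\Sigma|\ge2$, which is tacit in [5, Theorem 5], cannot be dropped.

By a *machine* we mean a deterministic Turing machine with tape symbols $0,1$, started on a two-way infinite tape of $0$s, as in [18]. It has a finite state set $Q$, with start state $s$ and halting state $h$. For each $q\ne h$ and each bit $a$ it has an instruction $\delta(q,a)=(p,b,D)$: write $b$, move one cell in direction $D\in\{\mathrm{left},\mathrm{right}\}$, and enter state $p$. It is undecidable whether a given machine halts. This is the only result assumed in the proof of the main theorem.

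## 2 Languages missing one word

In this section and the next two, two letters of $\Sigma$ are named $0$ and $1$. PDAs accept by final state.¹

**Definition 1** *The* trace *of a machine is the sequence $a_1a_2\cdots$, where $a_i$ is the bit read in step $i$. If the machine halts after $t$ steps, its trace is a word of length $t$.*

**Lemma 2** *From a machine $M$ with $m$ states one can construct a restricted PDA $P_M$ of size $6m+6$ that accepts $\Sigma^*\setminus\{w\}$ if $M$ halts with trace $w$, and accepts $\Sigma^*$ if $M$ does not halt.*

**Proof.** For each side $d\in\{\mathrm{left},\mathrm{right}\}$ we define a deterministic *checker* $C_d$. Its stack holds bits above a bottom marker $Z$, which stands for $000\cdots$. Thus popping when only $Z$ remains returns $0$ and leaves $Z$ in place.

The checker has a state *error*, in which it consumes all remaining input, and states $(q,E)$ with $q\in Q$ and $\emptyset\ne E\subseteq\{0,1\}$. The set $E$ holds the letters expected next. All states are accepting except those of the form $(h,E)$. The checker starts in $(s,\{0\})$ with stack $Z$.

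On reading a letter $a$ in state $(q,E)$, it enters *error* if $q=h$ or $a\notin E$. Otherwise let $\delta(q,a)=(p,b,D)$.

- If $D=d$, it pops a bit $c$ and enters $(p,\{c\})$.
- If $D\ne d$, it pushes $b$ and enters $(p,\{0,1\})$.

After reading a prefix $a_1\cdots a_i$ of the trace, each $C_d$ is in a state $(q,E)$ and is related to $M$ after $i$ steps as follows:

1. $q$ is the state of $M$;
2. the stack lists the cells strictly on side $d$ of the head, with the nearest on top;
3. $E$ contains the scanned bit, and for at least one checker it contains nothing else.

This holds for $i=0$. If it holds for $i$ and $M$ takes another step, then by 1 and 3 both checkers, on reading $a_{i+1}$, use the same instruction as $M$. The checker towards whose side the head moves pops the newly scanned bit and expects only that bit. The other pushes the bit just written and expects either bit. So it holds for $i+1$.

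By 1, a prefix of the trace is rejected by both checkers if it takes $M$ to $h$, and is accepted otherwise. Any other word begins with $a_1\cdots a_i a$, where $a_1\cdots a_i$ is a prefix of the trace and $a_1\cdots a_i a$ is not. Then after $i$ steps either $M$ has halted or $a$ is not the scanned bit. By 1 and 3, some checker enters *error* and accepts the word.

Let $P_M$ choose a checker by an $\epsilon$-transition from a new, non-accepting start state. It is restricted and accepts the required language. It has $2(3m+1)+1$ states and $3$ stack symbols. $\square$

As an example, take the machine with

$$\begin{aligned}
\delta(s,0)&=(p,1,\mathrm{right}), & \delta(s,1)&=(p,1,\mathrm{left}),\\
\delta(p,0)&=(s,1,\mathrm{left}), & \delta(p,1)&=(h,1,\mathrm{right}).
\end{aligned}$$

Its trace is $001001$, on which the checkers run as follows.

| Input read | $q$ | Left: $E$ | Left: stack | Right: $E$ | Right: stack |
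|---|---|---|---|---|---|
| $\epsilon$ | $s$ | $\{0\}$ | $Z$ | $\{0\}$ | $Z$ |
| $0$ | $p$ | $\{0,1\}$ | $1Z$ | $\{0\}$ | $Z$ |
| $00$ | $s$ | $\{1\}$ | $Z$ | $\{0,1\}$ | $1Z$ |
| $001$ | $p$ | $\{0\}$ | $Z$ | $\{0,1\}$ | $11Z$ |
| $0010$ | $s$ | $\{0\}$ | $Z$ | $\{0,1\}$ | $111Z$ |
| $00100$ | $p$ | $\{0,1\}$ | $1Z$ | $\{1\}$ | $11Z$ |
| $001001$ | $h$ | $\{0,1\}$ | $11Z$ | $\{1\}$ | $1Z$ |

Both reject the trace. The left checker finds the error in $000$, and the right checker finds the error in $001000$.

¹ For acceptance by empty stack, add one state that empties the stack and is reached by $\epsilon$-transitions from the accepting states. This replaces $6m+6$ by $6m+7$ throughout.

## 3 Black boxes, negative result

We can now answer Q3.

**Theorem 3** ([5, Theorem 5]) *Let $|\Sigma|\ge2$. No algorithm $\alpha_?$ has the property that $\alpha_L(k)$ is a PDA for $L$ whenever $L$ has a restricted PDA of size at most $k$.*

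**Proof.** Suppose $\alpha_?$ has this property. Given a machine $M$ with $m$ states, put $k=6m+6$ and run $\alpha_?$ on $k$, answering yes to every query. Since $\Sigma^*$ has a restricted PDA of size $2$, the run ends with a PDA for $\Sigma^*$. Let $n$ be the greatest length of a word queried, or $0$ if there is none.

Suppose $M$ halts after more than $n$ steps. Then its trace $w$ was not queried, so

$$\alpha_{\Sigma^*\setminus\{w\}}(k)=\alpha_{\Sigma^*}(k).$$

This is impossible, since by Lemma 2 the left-hand side must be a PDA for $\Sigma^*\setminus\{w\}$. Hence $M$ halts if and only if it halts within $n$ steps. As $n$ was computed from $M$, this decides the Halting Problem. $\square$

The proof never inspects the output, so the theorem holds for any way of describing the resulting language. The promise can be varied as well. For example, convert $P_M$ to a context-free grammar [12, Section 6.3], and let $k$ bound both its length and that of a fixed grammar for $\Sigma^*$. The same proof then shows that a bound on grammar length does not suffice for identification.

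There is also an abstract version in [5], which takes the undecidability of equivalence as a hypothesis. Its original proof is already very short, and we claim no gain there. We include it to show that it too follows by inspecting a test set.

**Theorem 4** ([5, Theorem 6]) *Let $\mathcal M$ be a class of finite automata, grammars or other language-defining devices, with uniformly decidable membership and undecidable equivalence. Let $f:\mathcal M\to\mathbb N$ be computable. No algorithm $\alpha_?$ has the property that $\alpha_{L(A)}(k)$ is a device for $L(A)$ whenever $A\in\mathcal M$ and $f(A)\le k$.*

**Proof.** Suppose $\alpha_?$ has this property. Given $A,B\in\mathcal M$, put $k=\max(f(A),f(B))$ and compute the test set $T$ of $\alpha_{L(A)}(k)$. If $L(A)$ and $L(B)$ agree on $T$, both oracles lead to the same output, which then defines both languages. So $L(A)=L(B)$ if and only if they agree on the finite set $T$. This decides equivalence. $\square$

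## 4 White boxes, negative result

A *machine description* of $L$ is an index $l$ of a total recursive function $\phi_l$ that decides $L$. By [5, Theorem 2], a DFA for a regular language cannot be computed from a machine description alone. We show that a machine description and a size bound together do not even yield a PDA.

Here we use two further standard facts. One is that membership for PDAs is uniformly decidable [12]. The other is the Recursion Theorem with a parameter [16]: for each total recursive $g$ there is a total recursive $r$ such that $\phi_{r(u)}(x)=g(u,r(u),x)$ for all $u,x$. Using it to let a program wait for a verdict about itself is a classical device, also found in [13].

**Theorem 5** *Let $|\Sigma|\ge2$. No partial recursive $\alpha$ has the property that $\alpha(l,k)$ is a PDA for $L$ whenever $l$ is a machine description of a regular language $L$ with a restricted PDA of size at most $k$.*

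**Proof.** Suppose $\alpha$ has this property. Given a machine $M$ with $m$ states, put $k=6m+6$. By the Recursion Theorem we can compute from $M$ an index $l$ of a procedure that rejects a word $x$ if both of the following conditions hold, and accepts it otherwise:

1. $M$ halts after exactly $|x|$ steps, with trace $x$;
2. $\alpha(l,k)$ terminates within $|x|$ steps, and its output is a PDA accepting $x$.

Both conditions are decidable, so $l$ is a machine description of some language $L$. By 1, either $L=\Sigma^*$, or $M$ halts with trace $w$ and $L=\Sigma^*\setminus\{w\}$. In both cases $L$ is regular and, using Lemma 2, has a restricted PDA of size at most $k$. Hence $\alpha(l,k)$ returns a PDA $P$ for $L$. Run it, and let $n$ be its number of steps.

If $M$ halted with a trace $w$ of length at least $n$, we would have $w\notin L$ if and only if $P$ accepts $w$, which is absurd. So $M$ halts if and only if it halts in fewer than $n$ steps. This decides the Halting Problem. $\square$

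To recover [5, Theorem 2] over any non-empty alphabet, omit $k$ and delete "with trace $x$" from condition 1. Then $L$ is still cofinite, hence regular. If $M$ halts after $t\ge n$ steps, any word of length $t$ gives the contradiction.

## 5 Positive result on one-letter alphabets

Context-free languages over one letter are regular [8]. Moreover, a DFA for such a language can be computed from a grammar [17], and hence from a PDA. The method of [5, Theorem 7] therefore applies, and shows that Theorem 3 covers every alphabet for which its conclusion is true.

**Theorem 6** *Let $|\Sigma|=1$. There is an algorithm $\alpha_?$ such that $\alpha_L(k)$ is a PDA for $L$ whenever $L$ has a restricted PDA of size at most $k$.*

**Proof.** List the restricted PDAs of size at most $k$, of which there are finitely many up to renaming. Convert each to a DFA. For every inequivalent pair, use the DFAs to find a word on which the two disagree. Query all these words, and return a listed PDA that agrees with all the answers.

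Such a PDA exists, because some listed PDA accepts $L$. Any listed PDA for another language disagrees with that one on a queried word, and so is not returned. $\square$
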